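# ReLU Regression: Which Noise Makes the Greedy Heuristic Fast?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The greedy heuristic of Dey, Wang and Xie for ReLU regression alternates between solving a convex program and updating the set of active samples. It is known to terminate, and it is fast in experiments. An instance consists of features, responses and thresholds, and we ask which of the three must be noisy for the number of iterations to be polynomial. We show that noise in the responses does not suffice. There are feature matrices on which the heuristic measures the noise, cancels it, and then runs for exponentially many iterations, even when the responses are completely random. In contrast, slight noise in the features gives a polynomial bound in every dimension. So does slight noise in the thresholds, provided the features are balanced, which they are in our hard instances.

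## 1 Introduction

Alternating methods are a common way to fit piecewise linear models. They usually stop after a few rounds, which is often attributed to noise in the data. We test this explanation on a single rectified linear unit.

Following Dey, Wang and Xie [6], an instance has features \(X=(X_1,\dots,X_n)\in\mathbb R^{p\times n}\), responses \(Y\in\mathbb R^n\) and thresholds \(t\in\mathbb R^n\), with \(t_i<Y_i\) for all \(i\). The problem is
\[
\min_{\beta\in\mathbb R^p}\;F(\beta)\triangleq\|\max\{t,X^\top\beta\}-Y\|_2^2. \tag{ReLU-Regression}
\]
Of the three methods tested in [6], a greedy heuristic was the fastest and reached the best objective values. Its authors show that it is finite and remark that they cannot verify a polynomial running time.

We perturb one of \(Y\), \(X\), \(t\) at a time and leave the other two to an adversary. Our results are as follows. (1) With noisy responses the heuristic can be exponential. One feature matrix forces \(2^{\Omega(\sqrt n)}\) iterations for every \(Y\) in a box of inverse-polynomial width, and another forces \(2^{n^{\Omega(1)}}\) iterations for i.i.d. responses. (2) With noisy features, the expected number of iterations is polynomial, and it is quadratic in \(n\) when \(n=O(p)\). (3) With noisy thresholds, the number of iterations is polynomial with high probability. It depends on the features only through a balance parameter that is unaffected by their conditioning.

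**Literature.** Hardness results for a single ReLU [6, 8, 10] concern the global optimum. The heuristic is related to the partition algorithm of Magnani and Boyd [12], whose convergence near a planted solution under Gaussian features is analyzed in [9], and to the zonotope local search of [13]. We assume no planted solution and no warm start. We are not aware of an earlier smoothed analysis, in the sense of [16], of this heuristic.

The closest precedents concern \(k\)-means, which is exponential in the worst case [17] and polynomial on perturbed data [2]. Our upper bounds use the same general strategy as [2], bounding the progress of consecutive iterations from below. Weighing a dimension against a union bound is familiar from local max-cut [1, 7], and the form of our tail bound comes from [3].

Our lower bound borrows Vattani's idea of a gadget that restarts its neighbor twice [17]. Exponential transients in symmetric threshold networks are classical [11], as is analog-to-digital conversion in a redundant base [4]. What we add is a least-squares instance that uses such a converter to remove its own perturbation. For a superpolynomial smoothed lower bound on a different local search method, see [14].

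## 2 Main Theoretical Results

Norms are Euclidean or spectral unless indicated. Let \(w_i\triangleq Y_i-t_i>0\). We call \(X_i^\top\beta\) the *prediction* for sample \(i\), and \(I(\beta)\triangleq\{i:X_i^\top\beta>t_i\}\) the *active set*. The convex surrogate of [6] is
\[
f_I^\sigma(\beta)\triangleq\sum_{i\in I}(X_i^\top\beta-Y_i)^2+\sum_{i\notin I}\sigma(X_i^\top\beta,t_i,Y_i),\qquad
\sigma(x,t,y)=\begin{cases}(t-y)^2&x\le 2y-t,\\ (x-y)^2&x>2y-t.\end{cases}
\]

**Algorithm 1: Greedy Heuristic** ([6, Algorithm 3])

1. Choose \(\beta_0\in\arg\min_\beta\|X^\top\beta-Y\|^2\) and set \(I_0=I(\beta_0)\).
2. For \(k=0,1,\dots\), choose \(\beta_{k+1}\in\arg\min_\beta f^\sigma_{I_k}(\beta)\) and set \(I_{k+1}=I(\beta_{k+1})\).
3. Stop as soon as \(I_{k+1}=I_k\).

Let \(T\) be the number of iterations, with the convex programs solved exactly. Our upper bounds hold for every choice among tied minimizers. In our lower bound the minimizers are unique.

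**Definition 1.** The *balance* \(\mu(X)\in[1,\infty]\) is the least \(\mu\ge1\) such that \(\|X^\top\beta\|\le\mu\|\max\{0,X^\top\beta\}\|\) for all \(\beta\).

This is a Euclidean version of a parameter from [15]. It is invariant under invertible linear maps of the features, and it is at most \(\sqrt2\) if the features come in opposite pairs.

### 2.1 Noisy responses

Regression models usually place the noise in \(Y\), so we begin there.

**Theorem 1.** *There is a constant \(C\) such that for every \(m\ge2\) there is a rational \(X\in\mathbb R^{p\times n}\) with the following properties.*

1. *\(p\le n=O(m^2)\) and \(\|X_i\|\le1\). Both \(\mu(X)\) and the encoding length of \(X\) are at most \(m^C\).*
2. *For \(t=0\) and every \(Y\) with \(\|Y-\mathbf 1\|_\infty\le m^{-C}\), we have \(T\ge2^m\).*

**Corollary 1.** *There is \(c>0\) such that for infinitely many \(n\), some \(X\) with \(\|X_i\|\le1\) and \(\mu(X)=n^{O(1)}\) has the following property. If \(t=0\) and the \(Y_i\) are i.i.d. from any distribution on \([1/2,1]\), then \(T\ge2^{n^c}\) with probability at least \(1-2^{-n^c}\).*

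Informally, the difficulty is this. A long run must make tiny improvements, so we build it from samples of exponentially small leverage \(h\). Switching such a sample moves its prediction by about \(h\), whereas response noise of size \(\rho\) moves it by about \(\rho\sqrt h\gg h\). Our instance therefore spends its first \(O(m)\) iterations cancelling this displacement to exponential precision. The proofs are in Section 3.1.

Theorem 1 leaves three questions, which we take in order:

1. *Deterministic bound:* Which property of an instance controls \(T\)?
2. *Noisy features:* Does perturbing \(X\) alone rule out long runs?
3. *Noisy thresholds:* Does perturbing \(t\) alone rule them out?

### 2.2 A deterministic bound

**Definition 2.** Let \(g(I)\triangleq\sum_{i\in I}w_iX_i\). The *separation* \(\Delta\) is the minimum of \(\|g(I)-g(I')\|\) over distinct active sets \(I=I(\beta)\) and \(I'=I(\beta')\). If there is only one active set, \(\Delta=\infty\).

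**Theorem 2.** *Suppose \(w_i\ge\delta>0\) for all \(i\). Then \(\Delta>0\) and*
\[
T\le4n+2+4\|Y\|^2\Big(\frac n{\delta^2}+\frac{2\|X\|^2}{\Delta^2}\Big).
\]

If all data are integers of absolute value at most \(U\), we can take \(\delta=1\), and \(\Delta\ge1\). Thus \(T=O(n^2pU^4)\), so the iteration count is pseudo-polynomial. The proof is in Section 3.2.

### 2.3 Noisy features

**Theorem 3.** *Let \(p\ge3\), \(\delta,\rho\in(0,1]\) and \(\nu=\max\{1,n/p\}\). Fix any \(Y,t\) with \(|Y_i|\le1\) and \(w_i\ge\delta\). Let \(X_i\sim N(\bar X_i,\frac{\rho^2}{p}I_p)\) be independent, with \(\|\bar X_i\|\le1\). Then*
\[
\mathbb E\,T=O\Big(\frac{n^2\nu^5}{\delta^2\rho^2}\Big).
\]

The implied constant is absolute. The proof, in Section 3.3, uses the count of arrangement cells that underlies the exact algorithm of [6]. That count is exponential in \(p\), but it is offset by a probability that is exponentially small in \(p\). For \(p\le2\), inequality (6) below and Theorem 2 still give a polynomial bound with high probability.

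### 2.4 Noisy thresholds

**Theorem 4.** *Let \(\rho,\alpha\in(0,1]\). Fix any \(X\) with \(\mu(X)<\infty\) and any \(Y\) with \(|Y_i|\le1\). Let the thresholds \(t_i<Y_i\) be independent, with densities at most \(1/\rho\). Then, with probability at least \(1-\alpha\),*
\[
T=O\Big(\frac{\mu(X)^2\,n^{10}}{\rho^4\alpha^8}\Big).
\]

On the features of Corollary 1, therefore, inverse-polynomial noise in the thresholds gives a polynomial run, while constant noise in the responses does not. The proof is in Section 3.4. We do not know whether the dependence on \(\mu(X)\) here, or on \(\delta\) in Theorem 3, can be removed.

## 3 Proofs of main results

### 3.1 Noisy responses

We build a counter, surround it with a network that cancels noise, and realize the whole system as a regression instance.

**Step 1: the counter.** The *cells* are the pairs \(i=(\ell,j)\in[m]\times[6]\), where \(\ell\) is the *level*. Let
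\[
\chi=(1,-1,0,1,-1,0),\qquad \chi'=(0,0,1,-1,0,1).
\]
Define a symmetric matrix \(B\) by
\[
B_{ii}=1000,\qquad B_{(\ell,j),(\ell,j+1)}=10,\qquad B_{(\ell+1,j),(\ell,j')}=-20\chi_j+100\chi'_j\mathbb 1\{j'=6\},
\]
with all unspecified entries zero. The absolute off-diagonal row sums are at most \(620\), so \(B\succeq380I\).

Put \(\eta_{(\ell,j)}=100^{\ell-m-3}\). For \(v\in\{0,1\}^{6m}\), put
\[
h_i(v)=\eta_i^{-1}\sum_{i'}B_{ii'}\eta_{i'}v_{i'},\qquad\text{and note that}\qquad \eta_i^{-1}\sum_{i'}|B_{ii'}|\eta_{i'}<4\cdot10^4 .
\]
Let \(\vartheta_{(\ell,j)}\) be \(-5\) if \(j=1\), be \(10.5\) if \(j\in\{3,6\}\) and \(\ell>1\), and be \(5\) otherwise. The counter updates all cells simultaneously by \(v_i\leftarrow\mathbb 1\{h_i(v)>\vartheta_i\}\).

**Claim 1.** *Started at \(v=0\), the counter changes state in each of its first \(6(2^m-1)\) steps, and \(|h_i(v)-\vartheta_i|\ge1/2\) throughout.*

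*Proof.* We maintain two invariants. First, \(v_{(\ell,j)}=\mathbb 1\{j\le q_\ell\}\) for some \(q_\ell\in\{0,\dots,6\}\). Second, \(q_{\ell+1}\in\{3,6\}\) implies \(q_\ell=6\). Omitting terms whose indices are out of range,
\[
\begin{aligned}
h_{(\ell,j)}={}&1000v_{(\ell,j)}+10(v_{(\ell,j-1)}+v_{(\ell,j+1)})-2000\cdot\mathbb 1\{q_{\ell+1}\in\{1,4\}\}\\
&+10^4\cdot\mathbb 1\{j=6,\ q_{\ell+1}\in\{3,6\}\}+\big(\chi'_j\mathbb 1\{q_{\ell-1}=6\}-0.2\chi_jq_{\ell-1}\big).
\end{aligned}
\]
The last bracket has absolute value at most \(2.2\), and for \(j\in\{3,6\}\) it equals \(\mathbb 1\{q_{\ell-1}=6\}\). By the second invariant, the term \(10^4\) affects only cells that are already on. Hence every comparison has margin at least \(1/2\), and the update is:

- If \(q_{\ell+1}\in\{1,4\}\), then \(q_\ell\) is reset to \(0\).
- Otherwise, \(q_\ell\) is unchanged if \(q_\ell=6\), or if \(\ell>1\), \(q_\ell\in\{2,5\}\) and \(q_{\ell-1}<6\).
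- In all remaining cases, \(q_\ell\) increases by one.

This rule preserves both invariants. Without being reset, level \(1\) goes from \(0\) to \(6\) in \(T_1=6\) steps. Level \(\ell>1\) twice resets level \(\ell-1\) and waits for it to finish, so it takes \(T_\ell=2T_{\ell-1}+6\) steps. Level \(m\) is never reset, so no fixed point is reached before \(T_m=6(2^m-1)\) steps. ∎

**Step 2: the control network.** Let \(K=12(m+3)\). The *control units* are:

- a *sensor* \(a_i\) and a *relay* \(b_i\) for each cell \(i\);
- a *reset unit* \(r\);
- *clocks* \(c_1,\dots,c_{3K+1}\);
- *digits* \(d_{ik}\) for each cell \(i\) and each \(k\in[K]\).

Clocks and digits are called *latches*, and they form the set \(\mathcal L\). Let \(N=O(m^2)\) be the number of control units, and let \(D=10^7N\). Define a symmetric \(N\times N\) matrix \(G\) by the table, where \(k\in[K]\) and unspecified entries are zero.

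| Pair | Entry of \(G\) |
|---|---|
| \((a_i,a_{i'})\) | \(B_{ii'}\) |
| \((a_i,b_i)\), \((b_i,b_i)\) | \(10\), \(1\) |
| \((a_i,r)\), \((r,r)\) | \(-10^4\), \(D\) |
| \((r,c_{3k-2})\), \((r,c_{3k})\) | \(D^2\), \(-D^2\) |
| \((c_j,c_{j+1})\) | \(D^3\) |
| \((d_{ik},b_i)\), \((d_{ik},c_{3k})\), \((d_{ik},c_{3k+1})\) | \(1/K\), \(1/K\), \(-1/K\) |
| \((a_i,d_{ik})\) | \(-2(2/3)^k\) |
| \((a_i,c_{3k+1})\) | \((2/3)^k-10^5\eta_i\mathbb 1\{k=K\}\) |
| a latch with itself | \(D^8\) |

The vector \(\theta\in\mathbb R^N\) equals \(0\) on sensors, \(5\) on relays, \(D^2/2\) on \(r\), \(3/(2K)\) on digits, \(-D^3/2\) on \(c_1\), and \(D^3/2\) on the other clocks.

**Claim 2.** *\(G\succeq\frac14I\), and the absolute row sums of \(G\) are at most \(2D^8\).*

*Proof.* The row sums follow from the table. Split \(x\) into its non-latch part \(x'=(x_a,x_b,x_r)\) and its latch part \(x''\). The cross terms within \(x'\) are bounded by
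\[
20\|x_a\|\|x_b\|+2\cdot10^4\sqrt{6m}\,|x_r|\|x_a\|\le300\|x_a\|^2+\tfrac12\|x_b\|^2+6\cdot10^6m\,x_r^2 .
\]
So the non-latch block contributes at least \(\frac12\|x'\|^2\) to \(x^\top Gx\). The other off-diagonal entries form a matrix of norm at most \(ND^3\le D^4/10\). In absolute value they contribute at most
\[
\tfrac{D^4}{10}\big(2\|x'\|\|x''\|+\|x''\|^2\big)\le\tfrac14\|x'\|^2+\tfrac12D^8\|x''\|^2.
\]
The latch diagonal contributes \(D^8\|x''\|^2\). ∎

A *state* \((s,v)\) assigns a bit to each control unit and each cell. A *noisy run* starts at time \(1\) with only \(c_1\) on. In state \((s,v)\) it forms the *input*
\[
y=Gu-\theta+\zeta,\qquad u=\sum_j\omega_js_je_j+\sum_i\omega_i\eta_iv_ie_{a_i}, \tag{1}
\]
where \(e_j\) is the unit vector of control unit \(j\). It then moves to the state
\[
s'_j=\mathbb 1\{y_j>0\},\qquad v'_i=\mathbb 1\{y_{a_i}+\lambda\eta_i(10^5-\vartheta_i)>0\}. \tag{2}
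\]
Here \(\lambda\) and all the \(\omega\)'s are within \(D^{-10}\) of \(1\), and \(\|\zeta\|_\infty\le D^{-10}\). The vector \(\zeta\) and the \(\omega_j\) with \(j\in\mathcal L\) are constant in time. The other parameters may change arbitrarily from step to step.

**Claim 3.** *In every noisy run, no latch ever has input zero. At time \(3K+1\) we have \(v=0\), and from then on the cells follow the counter.*

*Proof.* By Claim 2, the noise changes each input by at most \(5D^{-2}<1/(2K)\). Each comparison in (i)–(v) has margin at least \(1/(2K)\) without noise, so its outcome is unaffected. We identify units with their bits.

(i) *At time \(\tau\), the clocks that are on are the \(c_j\) with \(j\le\tau\).* A latch that is on stays on, because of its diagonal entry. A clock that is off receives at most \(2D^2\) in absolute value from non-clocks, so it turns on one step after its predecessor.

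(ii) *Unit \(r\) is on at time \(\tau+1\) exactly when \(\tau\in\{3k-2,3k-1\}\) for some \(k\in[K]\).* The clocks contribute \(D^2\) to its input at these times and \(0\) at all others. The remaining units and cells contribute at most \(2D\) in absolute value.

(iii) *If \(r\) is on, all sensors and cells are off at the next time.* Indeed, \(y_{a_i}<-8000\).

(iv) *Relay \(b_i\) copies \(a_i\) with a delay of one step.* Its noiseless input is \(10a_i-5\) plus a number in \([0,3]\).

(v) *Digit \(d_{ik}\) is off through time \(3k\), and afterwards holds the value that \(b_i\) had at time \(3k\).* While the digit is off, its noiseless input is
\[
\tfrac1K\big(b_i+\mathbb 1\{\tau=3k\}-\tfrac32\big)-2(2/3)^k(a_i+\eta_iv_i),
\]
and at time \(3k\) we have \(a_i=v_i=0\) by (ii) and (iii).

It follows that at each time \(3k-2\), for \(1\le k\le K+1\), only latches are on. Fix \(i\), and let \(x_k\) be \(y_{a_i}\) at that time, omitting the term \(-10^5\eta_i\omega_{c_{3K+1}}\) when \(k=K+1\). For \(k\le K\), the bit \(\mathbb 1\{x_k>0\}\) passes from \(a_i\) to \(b_i\) to \(d_{ik}\) in the next three steps. Since \(\zeta\) and the latch multipliers are constant,
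\[
x_1=\zeta_{a_i},\qquad x_{k+1}=x_k+(2/3)^k\big(\omega_{c_{3k+1}}-2\omega_{d_{ik}}\mathbb 1\{x_k>0\}\big).
\]
If \(|x_k|\le2(2/3)^k\), then \(|x_{k+1}|\le(1+3D^{-10})(2/3)^k\le2(2/3)^{k+1}\). As \((2/3)^{12}<1/100\), induction gives \(|x_{K+1}|\le0.1\eta_i\).

From time \(3K+1\) on, the latches are frozen and \(r\) is off. As long as the sensors and relays are also off,
\[
\big|y_{a_i}/\eta_i-(h_i(v)-10^5)\big|\le0.2 .
\]
This makes \(y_{a_i}\) negative, so the sensors and relays stay off. The quantity tested for cell \(i\) in (2), divided by \(\eta_i\), is within \(0.3\) of \(h_i(v)-\vartheta_i\). The margin in Claim 1 completes the proof. ∎

**Step 3: the regression instance.** Let \(\kappa=m^{-C_0}\) for a large integer constant \(C_0\). We write \(O^*(\cdot)\) to hide a polynomial in \(m\) that does not depend on \(\kappa\). Put \(W=8N+9/5\) and
\[
\varphi=\tfrac12\mathbf 1_{\mathcal L}-G^{-1}\theta,\qquad
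\bar u=\mathbf 1-\tfrac12\mathbf 1_{\mathcal L}+\sum_i\eta_ie_{a_i},\qquad
\psi=\tfrac{W+1}{2W}(e_r-\bar u).
\]
These vectors are \(O^*(1)\) by Claim 2. Hence, for large \(C_0\), the rational matrix
\[
H=\kappa G^{-1}-5\kappa^2\varphi\varphi^\top-\tfrac{\kappa^2}4\operatorname{diag}(\mathbf 1_{\mathcal L})
\]
satisfies \(\frac\kappa2G^{-1}\preceq H\preceq4\kappa I\). Factor \(H/2\) by symmetric Gaussian elimination, and write each pivot as a sum of four rational squares. This gives \(H=2\sum_{l=1}^{4N}A_lA_l^\top\), where the \(A_l\) are rational vectors of polynomial encoding length and \(\|A_l\|\le2\sqrt\kappa\).

Write \(\beta=(y,\lambda)\in\mathbb R^N\times\mathbb R\), and set \(t=0\). The feature vectors are:

1. \((\kappa e_j,0)\) for each control unit \(j\notin\mathcal L\);
2. \((\frac\kappa2e_j,0)\) and \((-\frac\kappa2e_j,0)\) for each latch \(j\), whose responses we denote by \(Y_j^+\) and \(Y_j^-\);
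3. \(\kappa\eta_i\big(e_{a_i},\,\eta_i(10^5-\vartheta_i)\big)\) for each cell \(i\);
4. the *anchors* \((2\kappa\varphi,\frac35)\), \((-\kappa\varphi,\frac65)\), and \((\pm A_l,1)\) for \(l\in[4N]\);
5. the *starter* \((\kappa\psi,-1)\).

The anchors sum to \((\kappa\varphi,W)\). The sum of their outer products is block diagonal, with blocks \(H+5\kappa^2\varphi\varphi^\top\) and \(W\).

A set of samples *encodes* a state if it consists of all anchors, the samples of types 1 and 3 whose bits are on, and one sample for each latch: the positive one if the latch is on, and the negative one otherwise.

*Proof of Theorem 1.* Assume \(\|Y-\mathbf 1\|_\infty\le\kappa^2\).

*One iteration.* Let \(I\) encode \((s,v)\), and let \((y,\lambda)\) be the least-squares fit on \(I\). It is unique because the anchors span \(\mathbb R^{N+1}\). For a sample of type 1 or 3 in \(I\), let \(\omega\) be its residual (response minus prediction). For such samples outside \(I\), set \(\omega=1\). For a latch, let \(\omega_j=(Y_j^++Y_j^-)/2\).

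The normal equations say that the features in \(I\), weighted by their residuals, sum to zero. In either of its states, latch \(j\) contributes
\[
\big(\kappa\omega_js_j-\tfrac\kappa2Y_j^--\tfrac{\kappa^2}4y_j\big)e_j .
\]
By the choice of \(H\), the first \(N\) equations therefore read
\[
\kappa G^{-1}y=\kappa\big(u+\varphi-\tfrac12\mathbf 1_{\mathcal L}\big)+\xi,
\]
with \(u\) as in (1). Here \(\xi\) consists of the first \(N\) coordinates of \(\sum(Y_i-1)X_i\), summed over the anchors and all negative latch samples. This is exactly (1), with \(\zeta=G\xi/\kappa=O^*(\kappa)\). Neither \(\zeta\) nor the latch multipliers depend on the state.

Every residual on \(I\) is at most \(\|Y\|=O^*(1)\) in absolute value, so \(y=O^*(1)\). The last normal equation gives \(\lambda=1+O^*(\kappa)\). Thus all samples of types 1–3 have predictions \(O^*(\kappa)\), and every \(\omega\) is \(1+O^*(\kappa)\). For large \(C_0\), the tolerances of a noisy run are met, the anchors have positive predictions, and the starter has a negative one.

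Every sample outside \(I\) has prediction below \(1\), and hence below \(2Y_i\). The terms \(\sigma\) are therefore constant near \((y,\lambda)\). So this point is the unique minimizer of the strictly convex function \(f_I^\sigma\). Provided no latch input is zero, its active set encodes the state (2).

*Initialization.* In the fit on all samples, treat each positive latch sample and the starter as additional unpaired samples. Formula (1) then holds with \(\kappa u\) equal to the residual-weighted sum of the first \(N\) coordinates of all unpaired samples. As before, \(y,\lambda=O^*(1)\), so the residuals of types 1–3 are \(1+O^*(\kappa)\). If \(\omega_0\) is the starter's residual, then
\[
u=\bar u+\omega_0\psi+O^*(\kappa),\qquad\omega_0=1+\lambda+O^*(\kappa),\qquad W\lambda=W-\omega_0+O^*(\kappa).
\]
Up to errors \(O^*(\kappa)\), this gives \(\lambda=\frac{W-1}{W+1}\), \(\omega_0=\frac{2W}{W+1}\) and \(y=Ge_r-\theta\). Reading off the signs, \(I_0\) encodes the state with only \(c_1\) on.

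By induction and Claim 3, the sets \(I_0,I_1,\dots\) encode a noisy run. The clocks change at each of the first \(3K\) steps, and the cells change at each of the next \(6(2^m-1)\). Hence \(T\ge2^m\).

*Balance.* Suppose all predictions at \((y,\lambda)\) are at most \(1\). The anchors and the starter give
\[
\lambda+\max_l|A_l^\top y|\le1,\qquad-\lambda\le1+O^*(\kappa)\|y\|.
\]
Also \(\sqrt\kappa\,\|y\|\le O^*(1)\max_l|A_l^\top y|\), since \(H\succeq\frac\kappa2G^{-1}\). For large \(C_0\), these inequalities force \(\|y\|=O^*(\kappa^{-1/2})\) and \(|\lambda|\le2\). All predictions are then \(O^*(1)\) in absolute value, so \(\mu(X)=O^*(1)\) by homogeneity.

Finally, halving \(X\) ensures \(\|X_i\|\le1\), and changes neither the active sets nor \(\mu(X)\). ∎

*Proof of Corollary 1.* Let the instance above have \(n_0\) samples, and repeat each of them \(n_0\kappa^{-4}\) times. Then \(n=m^{O(1)}\), and the balance is unchanged.

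Since \(t=0\), dividing \(Y\) by \(\mathbb EY_1\) does not change the active sets. After this division the responses have mean \(1\), are at least \(1/2\), and lie in an interval of length at most \(1\). By Hoeffding's inequality, the average response in every group of copies is within \(\kappa^2\) of \(1\), except with probability at most \(2n_0e^{-2n_0}\le2^{-m}\).

Copies are always active together, and a least-squares fit on whole groups depends only on the group averages. Predictions below \(1\) are still below \(2Y_i\). The preceding proof therefore applies. ∎

### 3.2 A deterministic bound

Let \(z^k=X^\top\beta_k-t\) and \(\varepsilon_k=F(\beta_k)-F(\beta_{k+1})\). We use three facts.

- \(f^\sigma_{I_k}(\beta_k)=F(\beta_k)\).
- Each term of \(f^\sigma_{I_k}\) dominates the corresponding term of \(F\). For \(i\notin I_k\) with \(0<z_i\le w_i\), the excess is \(z_i(2w_i-z_i)\ge z_i^2\).
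- The function \(f^\sigma_{I_k}(\beta)-\sum_{i\in I_k}(X_i^\top\beta)^2\) is convex, and \(\beta_{k+1}\) minimizes \(f^\sigma_{I_k}\).

Together they give
\[
\varepsilon_k\ge\sum_{i\in I_k}(z_i^{k+1}-z_i^k)^2+\sum_{i\notin I_k,\ 0<z_i^{k+1}\le w_i}(z_i^{k+1})^2. \tag{3}
\]
Moreover, since \(t_i<Y_i\),
\[
\sum_k\varepsilon_k\le F(\beta_0)\le\|X^\top\beta_0-Y\|^2\le\|Y\|^2. \tag{4}
\]

Say that sample \(i\) *jumps* at step \(k\) if \(i\notin I_k\) and \(z_i^{k+1}>w_i\). Call \(k\) *regular* if \(I_{k+1}\ne I_k\) and no sample jumps at step \(k\) or \(k+1\). Put \(\gamma_k=\sqrt{\varepsilon_k}+\sqrt{\varepsilon_{k+1}}\).

**Proposition 1.** *Let \(k\) be regular, and let \(S=I_k\triangle I_{k+1}\). Then \(\|z^{k+1}_S\|\le\gamma_k\), and \(g(I_{k+1})-g(I_k)=Xa\) for some \(a\in\mathbb R^n\) with \(\|a\|\le\gamma_k\).*

*Proof.* A sample leaving the active set has \(|z_i^{k+1}|\le|z_i^{k+1}-z_i^k|\). A sample entering it appears in the second sum of (3). Hence \(\|z_S^{k+1}\|^2\le\varepsilon_k\).

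At a step without jumps, the terms \(\sigma\) are constant near the new iterate, so the normal equations hold on the old active set. Thus
\[
g(I_k)=\sum_{i\in I_k}z_i^{k+1}X_i,\qquad g(I_{k+1})=\sum_{i\in I_{k+1}}z_i^{k+2}X_i .
\]
With coordinatewise products, take
\[
a=\mathbf 1_{I_{k+1}}(z^{k+2}-z^{k+1})+(\mathbf 1_{I_{k+1}}-\mathbf 1_{I_k})z^{k+1}.
\]
The two summands have norms at most \(\sqrt{\varepsilon_{k+1}}\) and \(\sqrt{\varepsilon_k}\). ∎

**Proposition 2.** *If \(w_i\ge\delta\) for all \(i\), and \(\gamma_k\ge\gamma>0\) for all regular \(k\), then*
\[
T\le4n+2+4\|Y\|^2\big(n/\delta^2+2/\gamma^2\big). \tag{5}
\]

*Proof.* It suffices to bound the length \(T\) of any finite initial part of the run. Each regular \(k\) has \(\varepsilon_k+\varepsilon_{k+1}\ge\gamma^2/2\). By (4), there are at most \(4\|Y\|^2/\gamma^2\) regular indices.

Between two successive jumps of sample \(i\), the value \(z_i\) descends from above \(\delta\) to at most \(0\), and \(i\) is active until it first gets there. A descent lasting \(\ell\) steps contributes at least \(\delta^2/\ell\) to the first sums in (3), by Cauchy–Schwarz. Suppose there are \(Q\) descents over all samples. Their total length is at most \(nT\), so a second use of Cauchy–Schwarz gives \(\delta^2Q^2/(nT)\le\|Y\|^2\).

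There are at most \(n+Q\) jumps, and each prevents at most two of the indices \(0,\dots,T-2\) from being regular. Therefore
\[
T-1\le2n+\frac{2\sqrt{nT}\,\|Y\|}\delta+\frac{4\|Y\|^2}{\gamma^2}.
\]
The middle term is at most \(T/2+2n\|Y\|^2/\delta^2\), which gives (5). ∎

*Proof of Theorem 2.* Let \(I=I(\beta)\) and \(I'=I(\beta')\) be distinct. Each \(i\in I\triangle I'\) contributes a strictly positive term to \((g(I)-g(I'))^\top(\beta-\beta')\), and the other samples contribute zero. So \(\Delta>0\). Proposition 1 gives \(\gamma_k\ge\Delta/\|X\|\) for regular \(k\), and Proposition 2 finishes the proof. ∎

### 3.3 Noisy features

An arrangement of at most \(n\) hyperplanes in \(\mathbb R^p\) has at most \(\sum_{j\le p}\binom nj\le(e\nu)^p\) open cells [5]. This also bounds the number of active sets, because after all thresholds are raised slightly, each original active set is attained on an open cell.

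*Proof of Theorem 3.* Suppose \(\Delta\le r\), with witnesses \(I\) and \(I'\). After exchanging them if necessary, pick \(i\in I\setminus I'\). Then
\[
\Big\|X_i-\frac{g(I')-g(I\setminus\{i\})}{w_i}\Big\|\le\frac r\delta .
\]
Both \(I'\) and \(I\setminus\{i\}\) are active sets of the instance with sample \(i\) deleted. So \(X_i\) lies in one of at most \((e\nu)^{2p}\) balls of radius \(r/\delta\), whose centers are determined by the other samples.

The density of \(X_i\) is at most \((2\pi\rho^2/p)^{-p/2}\), and the unit ball has volume at most \((2\pi e/p)^{p/2}\). Conditioning on the other samples and summing over \(i\), we get
\[
\Pr(\Delta\le r)\le n(e\nu)^{2p}\Big(\frac{\sqrt e\,r}{\delta\rho}\Big)^p=\Big(\frac r{r_0}\Big)^p,\qquad r_0\triangleq\frac{\delta\rho}{e^{5/2}\nu^2n^{1/p}}. \tag{6}
\]
For \(p\ge3\), integration gives \(\mathbb E\Delta^{-5/2}\le6r_0^{-5/2}\). Since \(\|X\|^2\le\sum_i\|X_i\|^2\), Minkowski's inequality gives \((\mathbb E\|X\|^{10})^{1/5}=O(n)\). By Hölder's inequality,
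\[
\mathbb E\big[\|X\|^2/\Delta^2\big]=O(n/r_0^2).
\]
Now apply Theorem 2, using \(\|Y\|^2\le n\) and \(n^{2/p}\le(\nu p)^{2/p}=O(\nu)\). ∎

### 3.4 Noisy thresholds

We will show that a regular step with little progress places two random vectors near complementary subspaces. At least one of these subspaces has large codimension.

**Claim 4.** *Let \(x\in\mathbb R^s\) have independent coordinates with densities at most \(1/\rho\). Let \(\Pi\) be a fixed orthogonal projection of rank \(c\ge s/2\). If \(2r\le\rho\), then \(\Pr(\|\Pi x\|\le r)\le(4r/\rho)^{s/2}\).*

*Proof.* Write \(\Pi=U^\top U\), where \(U\) has \(c\) orthonormal rows. By Cauchy–Binet, some \(c\times c\) minor of \(U\) has absolute value at least \(2^{-s/2}\). Condition on the coordinates of \(x\) outside its columns. Then \(Ux\) has density at most \(2^{s/2}\rho^{-c}\). So it lies in \([-r,r]^c\) with probability at most \(2^{s/2}(2r/\rho)^c\le(4r/\rho)^{s/2}\). ∎

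*Proof of Theorem 4.* By (3) and (4), \(F(\beta_k)\le\|Y\|^2\). Hence every iterate satisfies
\[
\|X^\top\beta_k\|\le\mu(X)\,\|\max\{t,X^\top\beta_k\}\|\le2\mu(X)\sqrt n\triangleq L .
\]
Set
\[
r=\frac{\rho\alpha^2}{256n^2},\qquad\tau=\frac r{2L},\qquad\gamma=\tau r.
\]
Let \(P\) be the orthogonal projection of \(\mathbb R^n\) onto \(\{X^\top\beta:\beta\in\mathbb R^p\}\). For nonempty \(S\subseteq[n]\), regard \(\mathbb R^S\) as a coordinate subspace of \(\mathbb R^n\). Let \(\Pi_S\) project \(\mathbb R^S\) onto the span of those eigenvectors of the principal submatrix \(P_{SS}\) whose eigenvalues exceed \(\tau^2\). Let \(\Pi_S^\perp\) be the complementary projection in \(\mathbb R^S\). Neither projection depends on \(t\).

Suppose some regular \(k\) has \(\gamma_k<\gamma\). Let \(S=I_k\triangle I_{k+1}\), and define \(u\in\mathbb R^S\) by \(u_i=w_i\) for entering samples and \(u_i=-w_i\) for leaving ones. By Proposition 1, \(Xu=Xa\) with \(\|a\|\le\gamma\). Thus \(Pu=Pa\), so \(u^\top P_{SS}u\le\gamma^2\), and
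\[
\|\Pi_Su\|\le\gamma/\tau=r. \tag{7}
\]
Next, let \(x=X^\top\beta_{k+1}\). Every unit vector \(b\) in the range of \(\Pi_S^\perp\) satisfies \(|b^\top x|=|(Pb)^\top x|\le\tau L\). Proposition 1 also gives \(\|x_S-t_S\|\le\gamma\). Therefore
\[
\|\Pi_S^\perp t_S\|\le\tau L+\gamma\le r. \tag{8}
\]

Now fix a set \(S\) of size \(s\) and a choice of signs for \(u\). Each of the vectors \(u\) and \(t_S\) has independent coordinates with densities at most \(1/\rho\). One of \(\Pi_S,\Pi_S^\perp\) has rank at least \(s/2\). Applying Claim 4 to that projection, (7) and (8) hold together with probability at most \((4r/\rho)^{s/2}\).

There are at most \((2n)^s\) signed sets of size \(s\). So the probability that some regular \(k\) has \(\gamma_k<\gamma\) is at most
\[
\sum_{s\ge1}\big(2n\sqrt{4r/\rho}\big)^s=\sum_{s\ge1}(\alpha/4)^s\le\alpha/3 .
\]
Finally, with \(\delta=\alpha\rho/(2n)\), the density bound gives \(\Pr(\min_iw_i<\delta)\le\alpha/2\). Outside these two events, Proposition 2 yields
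\[
T=O\Big(\frac{n^2}{\delta^2}+\frac{nL^2}{r^4}\Big)=O\Big(\frac{\mu(X)^2n^{10}}{\rho^4\alpha^8}\Big).\qquad∎
\]
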